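# How Much Is Rate Splitting Worth in a Random Superposition Code?

Claude

*Autonomous unpublished manuscript*

## A Square-Root Law, and an I.I.D. Ensemble That Beats the Han-Kobayashi Region

*Abstract*—It has been argued that, in a single-hop network with two receivers, random coding gains nothing from splitting a message into more than two parts. We study this question for random superposition codes with $L$ parts and block length $n$. The networks are discrete and memoryless, there is no binning, and the error probability is averaged over the codebooks. First, we give an explicit two-user interference channel on which the Han-Kobayashi construction, with i.i.d. codebooks and a linear number of parts, achieves rates outside the Han-Kobayashi region. Second, we prove that fewer parts cannot do this: on every such network, $L$ parts carry at most $O(\sqrt{nL})$ bits beyond the single-letter superposition region, whatever the auxiliary alphabets and the decoders. Third, we give a network with three transmitters and two receivers on which the order $\sqrt{nL}$ is attained, at fixed error probability, for every $L$ between a constant and $n$.

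## I. INTRODUCTION

Rate splitting is the standard way to let a receiver remove some of its interference. Han and Kobayashi (HK) [2] divide each message of the two-user interference channel into two parts, give each part an independent random codebook, and combine the codewords letter by letter. Would more parts help? Farsani [1] argues that they would not. In a single-hop network with $K$ receivers, he assigns one part to each set of unintended receivers that might decode it. This gives at most $2^{K-1}$ parts per message, and hence two parts when $K=2$. He illustrates the principle with an inner bound for the Broadcast Channel with Cognitive Relays (BCCR).

The closest rigorous result is due to Bandemer, El Gamal and Kim [3]. They determine what maximum likelihood decoding achieves for a superposition ensemble with any fixed number of layers, and conclude that it does not improve the HK bound. Sen, Lim and Kim [4] carry out a similar analysis for Marton's ensemble. The HK and Marton regions can be smaller than the capacity region [5], [6], but the better codes in those papers use two-letter distributions found numerically. Together, these results suggest that one must abandon independently drawn letters in order to do better.

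We show that more splitting is enough. The works above fix the number of parts before the block length grows. We keep both $L$ and $n$ as parameters and obtain the following results.

✓ On an explicit two-user interference channel, and for every $\alpha>0$, an ensemble with at most $\alpha n$ parts beats the HK region (Theorem 1). It uses only independent i.i.d. codebooks, i.i.d. time sharing and letter-by-letter maps. It also beats the BCCR region of [1], which allows binning.

✓ On an explicit network with three transmitters and two receivers, $L$ parts are worth $\Theta(\sqrt{nL})$ bits for all sufficiently large $L\le n$ (Theorem 2). No fixed number of parts is optimal there in the $\sqrt n$ term.

✓ On every discrete memoryless single-hop network, $L$ parts are worth at most $O(\sqrt{nL})$ bits in a superposition ensemble (Theorem 3). Thus $2^{K-1}$ parts per message achieve every limiting rate that $o(n)$ parts achieve.

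Theorem 3 concerns the ensemble-average error of codes without binning. Within that class, the principle of [1] holds for limiting rates whenever $L=o(n)$, and this range cannot be extended.

Two earlier ideas are related to our constructions. Bennatan, Shamai and Calderbank [7] showed that codes which are poor for a single link can help in a network, because they permit partial estimation of the interference. Superposition codes with a growing number of sections were studied for a single link by Joseph and Barron [8].

Logarithms are to base 2, $x^+=\max(x,0)$, and $[L]=\{1,\dots,L\}$. We use McDiarmid's inequality [10]. It states that if a function of $n$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(nb^2))$.

## II. MAIN RESULTS

Consider a memoryless single-hop network with finite alphabets and independent uniform messages. Each message is known to some transmitters and wanted by some receivers.

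A *superposition ensemble* of length $n$ with $L$ parts is built as follows. The messages are split into independent uniform parts $m_1,\dots,m_L$, where $L$ counts the parts of all messages together. For each time $t$, each $S\subseteq[L]$ and each value of $m_S=(m_l)_{l\in S}$, a label $\xi_{t,S}(m_S)$ is drawn from a finite set. All labels are independent, and the law of a label depends only on $(t,S)$. At time $t$, transmitter $i$ sends

$$X_{i,t}=f_{i,t}\big(\xi_{t,S}(m_S):\ \text{transmitter } i \text{ knows every part in } S\big).\tag{1}$$

The label $Q_t=\xi_{t,\emptyset}$ is the time-sharing symbol. The sizes, alphabets, laws and maps may all depend on $n$. The decoders know all the labels. The error probability is the probability that some receiver errs, averaged over the labels.

A symbol drawn conditionally on its cloud centers is a function of those centers and of a fresh independent label. Hence (1) covers every superposition graph.

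We call an ensemble *plain* if it uses only the sets with $|S|\le1$, and its laws and maps do not depend on $t$. A plain ensemble has an i.i.d. sequence $Q^n$ and one independent i.i.d. codebook per part. With two parts per message, it is the original construction of [2]. Our codes are plain, while our converse applies to all superposition ensembles.

We begin with a two-user interference channel. Fix an integer $u\ge36$ and let $\delta=1/(4u+1)$. The inputs are

$$X_1=(A,B)\in\mathbb F_2^u\times\mathbb F_2^u,\qquad X_2\in\mathbb F_2^u.$$

Receiver 1 observes $X_1$ with probability $5\delta$, and an erasure otherwise. An independent state $J$ equals $0$ with probability $\delta$, and equals each of $1,\dots,u$ with probability $4\delta$. Receiver 2 observes

$$Y_2=\begin{cases}(J,\ A,\ B+X_2),&J=0,\\ (J,\ A_J),&J\ne0,\end{cases}\tag{2}$$

where $A_J$ is the $J$-th bit of $A$.

***Theorem 1)*** *On this channel, every pair in the HK region satisfies*

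$$R_1+5R_2\le10u\delta.\tag{3}$$

*For every $0<\beta\le1/2$, plain ensembles with $\lfloor\beta n/u\rfloor+2$ parts achieve, with vanishing error probability, all pairs with $R_1<\rho_1$ and $R_2<\rho_2$, where*

$$\rho_1=5u\delta(1-\beta)+\beta\Big(2-\frac1u\Big)\big(1-e^{-5u\delta}\big),\qquad \rho_2=u\delta-\beta\delta\Big(1+\frac{\sqrt u}{2}\Big).\tag{4}$$

*Moreover, $\rho_1+5\rho_2>10u\delta$.*

*Proof of Theorem 1)* We first bound the HK region. By its compact description [9], its pairs satisfy

$$\begin{aligned}R_2&\le I(X_2;Y_2|W_1,Q),\\ R_1+R_2&\le I(X_1;Y_1|W_1,W_2,Q)+I(W_1,X_2;Y_2|Q)\end{aligned}\tag{5}$$

for some law $P_QP_{W_1X_1|Q}P_{W_2X_2|Q}$. Put $W=(Q,W_1)$, $h_1=H(A|W)$ and $h_2=H(B|A,W)$. Given $W$, the input $X_1$ is independent of $(W_2,X_2)$. Therefore,

$$\begin{aligned}I(X_2;Y_2|W)&\le\delta(u-h_2),\\ I(X_1;Y_1|W,W_2)&=5\delta(h_1+h_2),\\ I(W_1,X_2;Y_2|Q)&\le4\delta\sum_{j=1}^u\big(1-H(A_j|W)\big)+\delta(2u-h_1-h_2)\\ &\le6u\delta-5\delta h_1-\delta h_2.\end{aligned}$$

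Thus $R_1+R_2\le6u\delta+4\delta h_2$ and $4R_2\le4u\delta-4\delta h_2$. Adding these gives (3).

Next, let $x=5u\delta$, so that $1<x<5/4$. The function $(1-e^{-x})/x$ is decreasing and exceeds $0.57$ at $x=5/4$. Hence $\rho_1>x>1$, and

$$\begin{aligned}\rho_1+5\rho_2-10u\delta&=5\beta\delta\Big[(2u-1)\frac{1-e^{-x}}{x}-u-1-\frac{\sqrt u}2\Big]\\ &>5\beta\delta\Big[0.14u-1.57-\frac{\sqrt u}2\Big].\end{aligned}$$

The last bracket is positive for $u\ge36$.

It remains to construct the ensemble. We may assume $1<R_1<\rho_1$ and $0<R_2<\rho_2$. Let $M_i$ consist of $\lceil nR_i\rceil$ bits, and put $\ell=\lfloor\beta n/u\rfloor$.

- Split $M_1$ into parts $m_1,\dots,m_\ell$ of $2u$ bits each and a remainder $m_0$. This is possible because $2u\ell\le n$.
- Give each of these parts a codebook with independent uniform symbols $U_{l,t}(m_l)\in\mathbb F_2^{2u}$.
- Leave $M_2$ unsplit, with independent uniform symbols $X_{2,t}(M_2)\in\mathbb F_2^u$.
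- Draw $Q^n$ i.i.d., with $P(Q_t=l)=u/n$ for $l\in[\ell]$, and $Q_t=0$ otherwise.

If $Q_t=l\ne0$, transmitter 1 sends $U_{l,t}(m_l)$. If $Q_t=0$, it sends $B=0$ and takes $A$ to be the first half of $\sum_{l=0}^{\ell}U_{l,t}(m_l)$. Each receiver looks for the unique value of its message that is consistent with its output.

*Receiver 1.* Condition on $Q^n$ and the erasure pattern. Let $Z$ be the number of $l\in[\ell]$ such that $Q_t=l$ at some unerased time. Let $Z_0$ be the number of unerased times with $Q_t=0$.

A wrong message matches an unerased output with $Q_t=0$ with probability $2^{-u}$. If its part $l\in[\ell]$ is wrong, it matches an unerased output with $Q_t=l$ with probability $2^{-2u}$. These events are independent over time. In the sum over all candidate messages, each of the $Z$ observed parts therefore contributes a factor of at most $1+2^{2u}2^{-2u}=2$, in place of $2^{2u}$. The conditional error probability is at most

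$$2^{\lceil nR_1\rceil-(2u-1)Z-uZ_0}.$$

We have $\mathbb EZ=\ell\big(1-(1-5u\delta/n)^n\big)$ and $\mathbb EZ_0=5\delta(n-u\ell)$. By McDiarmid's inequality, $((2u-1)Z+uZ_0)/n\to\rho_1$ in probability. The error probability at receiver 1 vanishes.

*Receiver 2.* Condition on $(Q^n,J^n)$. Let $\mathcal T=\{t:J_t=0\}$, and let $n_l$ be the number of times with $Q_t=l$. Let $\mathcal L$ be the set of $l\in[\ell]$ such that $Q_t=l$ for some $t\in\mathcal T$. The interference $(B_t)_{t\in\mathcal T}$ depends only on the parts in $\mathcal L$.

For $l\in\mathcal L$, the receiver sees at least $u+n_l-1$ bits of the codeword of $m_l$ without any disturbance from $X_2$. The expected number of values of $m_l$ consistent with these bits is at most

$$1+2^{2u-(u+n_l-1)}\le2^{1+(u+1-n_l)^+}.$$

These counts are independent over $l$. The expected number of possible interference vectors is thus at most $2^\Xi$, where

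$$\Xi=\sum_{l\in\mathcal L}\big[1+(u+1-n_l)^+\big].$$

A wrong codeword of transmitter 2 is uniform and independent of both this list and the output. The conditional error probability is therefore at most

$$2^{\lceil nR_2\rceil+\Xi-u|\mathcal T|}.$$

To bound $\mathbb E\Xi$, charge each $l\in\mathcal L$ to a time $t$ with $(Q_t,J_t)=(l,0)$. For a fixed $t$, conditionally on this event, $N=n_l-1$ is binomial with parameters $(n-1,u/n)$. Hence

$$\mathbb E(u-N)^+\le u-\mathbb EN+\tfrac12\sqrt{\operatorname{Var}N}\le\frac un+\frac{\sqrt u}2.$$

Since $P(Q_t\ne0,J_t=0)\le\beta\delta$, summing over $t$ gives

$$\mathbb E\big[u|\mathcal T|-\Xi\big]\ge n\rho_2-\beta\delta u.$$

Changing one pair $(Q_t,J_t)$ changes $u|\mathcal T|-\Xi$ by at most $3u+2$. McDiarmid's inequality now shows that the error probability at receiver 2 also vanishes. ∎

Where does the gain come from? Receiver 2 collects about $u$ bits on each small part, which is half of what it needs to decode that part. Whenever a part actually disturbs $X_2$, the same channel use reveals another $u$ bits about it. The receiver can therefore reduce exactly the harmful parts to short lists, and it may ignore the others. In effect, the channel decides after transmission which parts are common. With a few long parts, the law of large numbers fixes this choice in advance.

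For $\beta=1/2$ and $u\to\infty$, the pair (4) tends to $(1.338\ldots,\,0.25)$. At that value of $R_2$, the limit of (3) allows only $R_1\le1.25$.

**Remark:** *The binning in [1] does not recover this gain.* Regard the channel as a BCCR that ignores $X_B$, and use the notation of regions (1) and (4) of [1]. Then $(W_B,U_B,V_B)$ is independent of the outputs given $(Q,W_1,W_2,U_1,V_2)$. The covering constraint on $B_0+B_1$ gives

$$B_0+B_1-\theta_1>I(W_B,U_B;V_2|U_1,W_1,W_2,Q)\ge I(W_B,U_B;Y_1|U_1,W_1,W_2,Q).$$

The constraint containing $I^4_{Y_1}$ then yields $R_{11}\le I(X_1;Y_1|W_1,W_2,Q)$. Symmetrically, those containing $I^6_{Y_2}$ and $I^7_{Y_2}$ yield $R_2\le I(X_2;Y_2|W_1,Q)$ and $R_{10}+R_2\le I(W_1,X_2;Y_2|Q)$. Both regions of [1] therefore satisfy (5), and hence (3).

We next show that a small number of additional parts can already matter. Consider three transmitters with one message each, and inputs $X_1,X_2\in\mathbb Z_q$ and $X_3\in\mathbb Z_q^2$. Receiver 1 wants $M_1$ and $M_2$, and receiver 2 wants $M_3$. A state $J$ is uniform on $\{1,2,3\}$. Each receiver observes $J$ together with the signal in the following table.

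| $J$ | Receiver 1 | Receiver 2 |
|---|---|---|
| 1 | $X_1$ | $X_3+(X_1,X_2)$ |
| 2 | $X_2$ | $X_3$ |
| 3 | $X_1+X_2$ | $X_3+(X_1+X_2,\,0)$ |

Let $\Gamma(n,L,\varepsilon)$ be the largest total number of message bits carried by a superposition ensemble of length $n$ with at most $L$ parts and error probability at most $\varepsilon$.

***Theorem 2)*** *There are absolute constants $c,C>0$ with the following property. On this network, for all $q\ge2$, $0<\varepsilon\le1/2$ and $C\log(2/\varepsilon)\le L\le n$,*

$$c\sqrt{nL}\,\log q\ \le\ \Gamma(n,L,\varepsilon)-2n\log q\ \le\ C\sqrt{nL}\,\log q.\tag{6}$$

*The lower bound is achieved by plain ensembles. The upper bound holds for every $3\le L\le n$.*

*Proof of Theorem 2, lower bound)* All implied constants in this proof are absolute. Put $\ell=\lfloor L/C_1\rfloor$ and $k=\lfloor n/(4\ell)\rfloor$. We will choose $C_1$ large, and then $C$ much larger than $C_1$. In particular, $2\ell+3\le L$.

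For $i=1,2$, split $M_i$ into $\ell$ parts of size $q^k$ and a part, numbered $0$, of size $q^{k_0}$. Leave $M_3$ unsplit, with size $q^{k_3}$. The integers $k_0$ and $k_3$ are chosen below. Every part has an independent codebook of uniform symbols over the input alphabet of its transmitter.

Let $P(Q_t=l)=2k/n$ for $l\in[\ell]$, and let $Q_t=0$ otherwise. If $Q_t=l\ne0$, transmitters 1 and 2 each send the symbol of their part $l$. If $Q_t=0$, each sends the sum of the symbols of all its parts. Transmitter 3 always sends its codeword symbol.

For $0\le l\le\ell$, consider the times with $Q_t=l$. Let $n_l$ be their number. Let $a_l$ be the number of them with $J_t\ne2$, and $b_l$ the number with $J_t\ne1$. Let $d_l$ be their total interference dimension, where the states $1,2,3$ contribute $2,0,1$, respectively. Define

$$D=\sum_{l=1}^{\ell}\big[(2k-n_l)^++(k-a_l)^++(k-b_l)^+\big],\qquad V=d_0+\sum_{l=1}^{\ell}\min(2k,d_l).$$

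Condition on $(Q^n,J^n)$. In the union bound at receiver 1, the two parts numbered $l\in[\ell]$ contribute a factor of at most

$$1+q^{k-a_l}+q^{k-b_l}+q^{2k-n_l},$$

according to which of them are wrong. The product of these factors is at most $4^\ell q^D\le q^{2\ell+D}$. For the times with $Q_t=0$, distinguish whether $M_1$, $M_2$ or both are wrong. The error probability at receiver 1 is then at most

$$q^{2\ell+D}\big(q^{k_0-a_0}+q^{k_0-b_0}+q^{2k_0-n_0}\big).\tag{7}$$

At receiver 2 there are at most $q^V$ possible interference sequences. Its error probability is at most

$$q^{k_3+V-2n}.\tag{8}$$

Each of $D-n_0$, $D-a_0$, $D-b_0$ and $V$ changes by $O(1)$ when one pair $(Q_t,J_t)$ changes. By McDiarmid's inequality, we can choose $s=O\big(\sqrt{n\log(2/\varepsilon)}\big)$ with $s\ge\log(8/\varepsilon)$ so that, with probability at least $1-\varepsilon/2$, none of the four exceeds its mean by more than $s$. Set

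$$k_0=\Big\lfloor\tfrac12\big(\mathbb En_0-\mathbb ED-2\ell-2s\big)\Big\rfloor,\qquad k_3=\lfloor2n-\mathbb EV-2s\rfloor.$$

We now estimate the means. Each of $a_1$ and $b_1$ has mean $4k/3$ and variance at most $4k/3$. The inequality $(x-y)^+\le x^2/(4y)$, with $y=k/3$, gives $\mathbb E(k-a_1)^+\le1$ and $\mathbb E(k-b_1)^+\le1$. Since $n_1$ has mean $2k$ and variance at most $2k$,

$$\mathbb ED\le\ell\,\mathbb E(2k-n_1)^++2\ell=O(\sqrt{n\ell}).$$

Also, $\mathbb En_0\ge n/2$ and $\mathbb EV\le n$. For large $C_1$ and $C$, it follows that $k_3>0$ and

$$k_0\ge\tfrac13\mathbb En_0=\mathbb En_0-\mathbb Ea_0=\mathbb En_0-\mathbb Eb_0.$$

On the concentration event, each of the three terms of (7), and also (8), is now at most $q^{-s}$. The total error probability is at most $\varepsilon/2+4q^{-s}\le\varepsilon$.

Because $\mathbb Ed_0=\mathbb En_0$, the number of $q$-ary message symbols satisfies

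$$2k\ell+2k_0+k_3\ge2n+\ell\big[\mathbb E(2k-d_1)^+-\mathbb E(2k-n_1)^+\big]-O(\ell+s).\tag{9}$$

Both $d_1$ and $n_1$ have mean $2k$. With $p=2k/n$, their variances are $2k(5/3-p)$ and $2k(1-p)$.

The mean central limit theorem [11] bounds the $L^1$ distance between the distribution function of a standardized sum of independent variables and the normal distribution function. The bound is the sum of the third absolute central moments divided by the cube of the standard deviation of the sum. For a sum $\Sigma$ of independent variables with values in $[0,2]$, it gives

$$\Big|\mathbb E(\mathbb E\Sigma-\Sigma)^+-\sqrt{\operatorname{Var}\Sigma/(2\pi)}\Big|\le2.$$

Since $\sqrt{5/3-p}-\sqrt{1-p}\ge\sqrt{5/3}-1>0.29$, the bracket in (9) is at least $0.16\sqrt k-4$. As $k\ge n/(8\ell)$, the excess over $2n$ is at least

$$0.05\sqrt{n\ell}-O(\ell+s).$$

Finally, $\ell\le\sqrt{n\ell/C_1}$ and $s=O\big(\sqrt{n\ell C_1/C}\big)$. Our choice of constants makes the excess at least $c\sqrt{nL}$. ∎

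The upper bound is proved at the end of Section III. The two bounds have the following consequence.

**Corollary 1:** *Consider the network of Theorem 2, and fix $0<\varepsilon\le1/2$ and $L\ge3$. There is a constant $L'$ such that, for all $n\ge L'$, a plain ensemble with at most $L'$ parts carries at least $\sqrt n$ more bits than every superposition ensemble with at most $L$ parts, both at error probability at most $\varepsilon$.*

*Proof of Corollary 1)* Choose $L'\ge\max\{L,\,C\log(2/\varepsilon)\}$ with $c\sqrt{L'}\ge C\sqrt L+1$, and apply (6). ∎

## III. A CONVERSE FOR ARBITRARY SINGLE-HOP TOPOLOGIES

Consider any network with $K$ receivers, and let $\nabla_\mu\ne\emptyset$ be the set of receivers that want message $\mu$. Following the splitting rule of [1], call a pair $(\mu,G)$ with $\nabla_\mu\subseteq G\subseteq[K]$ a *type*. It stands for the part of message $\mu$ that is decoded by the receivers in $G$. Let $\mathcal D_j$ be the set of types with $j\in G$.

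Take independent finite labels $\xi_S$, one for each set $S$ of types, and form one channel input from them as in (1). Write $U_T=(\xi_S)_{S\subseteq T}$, so that $U_\emptyset=Q$. Define the *single-letter superposition region* $\mathfrak R$ as the closure of the set of tuples $R_\mu=\sum_Gr_{\mu,G}$, with $r_{\mu,G}\ge0$, such that for some choice of labels and maps,

$$\sum_{(\mu,G)\in\mathcal D_j\setminus T}r_{\mu,G}\le I(U_{\mathcal D_j};Y_j|U_T)\qquad\text{for all } j \text{ and all } T\subseteq\mathcal D_j.\tag{10}$$

This region is achievable with at most $2^{K-1}$ parts per message. Indeed, a wrong tuple that agrees with the true one exactly on $T$ shares the labels $U_T$ and has fresh labels otherwise, so (10) is the usual packing condition [13].

For the two-user interference channel, $\mathfrak R$ is the HK region. It contains the region of [2], obtained by using only $|S|\le1$. Conversely, (10) includes the constraints of the Chong-Motani-Garg region, which equals the HK region [9].

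***Theorem 3)*** *Consider a discrete memoryless single-hop network with $K$ receivers, and put $\sigma=3+\max_j\log|\mathcal Y_j|$. Suppose that a superposition ensemble of length $n$, with $1\le L\le n$ parts and rates $(R_\mu)$, has error probability at most $\varepsilon<1$. Then the tuple with entries*

$$\Big(R_\mu-7\cdot2^{K-1}\sigma\sqrt{\frac{L}{(1-\varepsilon)n}}\,\Big)^+\tag{11}$$

*belongs to $\mathfrak R$.*

The loss in (11) does not depend on the label alphabets or on the sizes of the parts. As in [3], we find a set of parts that each receiver can be regarded as decoding. To obtain a uniform estimate, we combine this idea with an argument in the style of Verdú and Han [12].

*Proof of Theorem 3)* Put $\eta=(1-\varepsilon)/5$ and $a=\sigma\sqrt{nL/\eta}$. Since $\sigma\ge3$, $n\ge L$ and $\eta\le1/5$, we have

$$a\ge\frac{3L}{\sqrt\eta}\ge L+2\log\frac1\eta,\qquad 2^Le^{-L/(2\eta)}\le\eta.\tag{12}$$

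Fix a receiver, with output $Y^n$, and let $E\subseteq[L]$ be the set of parts that it wants. For $T\subseteq[L]$, let $N_T$ be the number of values of $m_T$. Let $U_{t,T}$ be the labels with $S\subseteq T$ at time $t$, evaluated at the true message. Define

$$p_T=\prod_{t=1}^nP(Y_t|U_{t,T}),\qquad F(T)=\log N_T+\sum_{t=1}^nH(Y_t|U_{t,T}).$$

Let $T^*$ minimize $F$ among the sets containing $E$. We claim that

$$F(T^*)\le F(T_0)+3a\qquad\text{for every }T_0\subseteq[L].\tag{13}$$

Fix $T_0$. The claim is proved in three steps.

*Step 1: Concentration.* The variable $z=-\log P(Y_t|U_{t,T})$ is nonnegative, and $P(z>\log|\mathcal Y|+v)\le2^{-v}$ for $v\ge0$. Hence

$$\sqrt{\mathbb Ez^2}\le\log|\mathcal Y|+\sqrt2/\ln2\le\sigma.$$

The inequality $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, gives

$$\mathbb Ee^{-\lambda z}\le\exp\big(-\lambda\mathbb Ez+\lambda^2\sigma^2/2\big),\qquad\lambda\ge0.$$

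These variables are independent over $t$. By the Chernoff bound, $-\log p_T$ falls more than $a$ below its mean with probability at most $e^{-a^2/(2n\sigma^2)}=e^{-L/(2\eta)}$. A union bound and (12) show that, except with probability $\eta$,

$$p_T/N_T\le2^{-F(T^*)+a}\qquad\text{for all }T\supseteq E.\tag{14}$$

The opposite tail is needed only for the single set $T_0$. By Chebyshev's inequality, except with probability $n\sigma^2/a^2\le\eta$,

$$p_{T_0}/N_{T_0}\ge2^{-F(T_0)-a}.\tag{15}$$

*Step 2: The likelihood of the wanted messages.* Let $\mathcal C$ denote all the labels. The joint probability of the realized $(m_E,Y^n)$ given $\mathcal C$ is

$$\psi=\frac1{N_{[L]}}\sum_{m':\,m'_E=m_E}\ \prod_{t=1}^nP\big(Y_t|X_t(m')\big),$$

where $X_t(m')$ is the vector of inputs for the message tuple $m'$.

Condition on the true tuple $m$, its labels and $Y^n$. All other labels remain independent, with their original laws. If $m'$ agrees with $m$ exactly on $T$, the conditional mean of its product is therefore $p_T$. There are at most $N_{[L]}/N_T$ such tuples. By Markov's inequality, except with probability $\eta$,

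$$\psi\le\frac1\eta\sum_{T\supseteq E}\frac{p_T}{N_T}.\tag{16}$$

*Step 3: A comparison distribution.* For each $\mathcal C$, define a probability distribution on output sequences by

$$\nu(y^n)=\frac1{N_{T_0}}\sum_{m'_{T_0}}\ \prod_{t=1}^nP\big(y_t|U_{t,T_0}(m'_{T_0})\big).$$

Keeping only the term of the true message gives $\nu(Y^n)\ge p_{T_0}/N_{T_0}$.

Suppose that (13) fails. Then (12) and (14)–(16) show that, except with probability $3\eta$,

$$\psi\le\eta^{-1}2^{L-a}\,\nu(Y^n)\le\eta\,\nu(Y^n).$$

Given $\mathcal C$, the decoder assigns one value of $m_E$ to each $y^n$. Consequently,

$$P\big(\text{correct decoding and }\psi\le\eta\nu(Y^n)\big)\le\mathbb E\sum_{y^n}\eta\,\nu(y^n)=\eta.$$

The receiver is thus correct with probability at most $4\eta<1-\varepsilon$. This contradiction proves (13).

We now merge the parts. Let $T_j^*$ be the minimizing set for receiver $j$. Assign to a part $l$ of message $\mu$ the type $(\mu,\{j:l\in T_j^*\})$. This is a valid type, because $T_j^*$ contains every part wanted by receiver $j$. The parts whose types lie in $\mathcal D_j$ are exactly those of $T_j^*$. Let $r_{\mu,G}$ be the total rate of the parts of type $(\mu,G)$.

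For a set $S$ of types, let $\xi_S$ collect the true labels $\xi_{t,S'}$, over all times $t$ and all sets $S'$ of parts whose set of types is exactly $S$. Add to $\xi_\emptyset$ an independent uniform time $\tau\in[n]$, and use the maps $f_{i,\tau}$. The new labels are independent, and each transmitter uses only those that it is allowed to know.

If $\bar T$ is the set of parts whose types lie in $T$, then

$$H(Y_j|U_T)=\frac1n\sum_{t=1}^nH(Y_{j,t}|U_{t,\bar T}).$$

Applying (13) with $T_0=\bar T$ shows that each inequality in (10) is violated by at most $3a/n$.

Replace every $r_{\mu,G}$ by $(r_{\mu,G}-3a/n)^+$. In each inequality, the left side either becomes zero or decreases by at least $3a/n$. All of (10) now holds. Each message has at most $2^{K-1}$ types, $3\sqrt5<7$, and $\mathfrak R$ is closed under decreasing the rates. This proves (11). ∎

**Corollary 2:** *On every discrete memoryless single-hop network, superposition ensembles with $L=o(n)$ and error probability bounded away from one have all their limiting rate tuples in $\mathfrak R$. The condition $L=o(n)$ cannot be replaced by $L\le\alpha n$ for any $\alpha>0$, even for plain ensembles on one fixed two-user interference channel.*

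*Proof of Corollary 2)* The first statement follows from (11), since $\mathfrak R$ is closed. For the second, apply Theorem 1 with $u=36$ and $0<\beta<\min(1/2,\,36\alpha)$. ∎

*Proof of Theorem 2, upper bound)* We first show that every tuple in $\mathfrak R$ has sum at most $2\log q$. Let $W$ consist of $Q$ and the labels of the two single types $(1,\{1,2\})$ and $(2,\{1,2\})$. Given $W$, the inputs $X_1$ and $X_2$ are independent. Hence

$$h:=\tfrac13\big[H(X_1|W)+H(X_2|W)+H(X_1+X_2|W)\big]=\tfrac13\big[H(X_1,X_2|W)+H(X_1+X_2|W)\big].$$

Apply (10) at receiver 1 with $T=\mathcal D_1\cap\mathcal D_2$. Since $U_T$ contains $W$, the first expression for $h$ shows that the types outside $\mathcal D_2$ have total rate at most $h$.

Apply (10) at receiver 2 with $T=\emptyset$. The labels $U_{\mathcal D_2}$ determine $X_3$, and those outside $W$ are independent of $(W,X_1,X_2)$. The second expression for $h$ shows that the types in $\mathcal D_2$ have total rate at most $2\log q-h$. The sum of all rates is therefore at most $2\log q$.

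Now use Theorem 3 with $K=2$, three messages, $\varepsilon\le1/2$ and $\sigma=3+\log(3q^2)\le7\log q$. It gives

$$\Gamma(n,L,\varepsilon)\le2n\log q+42\sigma\sqrt{2nL}\le2n\log q+C\sqrt{nL}\,\log q$$

for every $C\ge420$. ∎

## CONCLUSION

For random superposition codes on discrete memoryless single-hop networks, $L$ parts are worth at most $O(\sqrt{nL})$ bits beyond the single-letter region, and this order is attained with two receivers. The rule of $2^{K-1}$ parts per message is therefore valid for limiting rates as long as $L=o(n)$. It can fail in the $\sqrt n$ term for a fixed number of parts. It can also fail in the rates themselves for a linear number of parts, where an i.i.d. ensemble beats the HK region. We have not extended the converse to ensembles with binning, nor determined whether the order $\sqrt{nL}$ is attained for sublinear $L$ on a two-user interference channel.

## REFERENCES

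[1] R. K. Farsani, "How much rate splitting is required for a random coding scheme? A new achievable rate region for the broadcast channel with cognitive relays," arXiv:1207.3050, 2012.

[2] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, pp. 49–60, 1981.

[3] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015, arXiv:1210.4596.

[4] P. Sen, S. H. Lim, and Y.-H. Kim, "On the optimal achievable rates for linear computation with random homologous codes," arXiv:1805.03338, 2018.

[5] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han-Kobayashi achievable region for interference channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2015.

[6] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

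[7] A. Bennatan, S. Shamai, and A. R. Calderbank, "Soft-decoding-based strategies for relay and interference channels: Analysis and achievable rates using LDPC codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] H.-F. Chong, M. Motani, H. K. Garg, and H. El Gamal, "On the Han-Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, pp. 3188–3195, 2008.

[10] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[11] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.

[12] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, pp. 1147–1157, 1994.

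[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.
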